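# Undecidability of weighted matching gadgets for partial cost tables

Claude

*Autonomous unpublished manuscript*

**Abstract** A cost function on a group of nodes can be handled by a weighted matching algorithm whenever a weighted graph, called a gadget, reproduces it. We show that there is a constant $k$ for which no algorithm decides whether a partially specified cost table on $k$ nodes has a gadget. The specified entries are integers or infinite, and the result holds for bipartite as well as general gadgets. In particular, the size of a smallest gadget for such a table has no computable bound. The proof builds a periodic network whose crossings must recur in every gadget with the same boundary behavior, and uses the number of periods to multiply. The same network shows that, even for fully specified tables, the size of a gadget cannot be bounded in terms of the number of terminals. This answers a question of Eppstein and Vazirani. Decidability for fully specified tables remains open.

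**Keywords** Weighted graph matching · Gadget · Mimicking network · Valuated gammoid · Undecidability

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with real edge costs, whose nodes are divided into *terminals*, *required* nodes and *optional* nodes. We call $G$ a *gadget*. For a set $S$ of terminals, let $f_G(S)$ be the minimum cost of a matching that covers all required nodes and, among the terminals, exactly those of $S$. If there is no such matching then $f_G(S)=\infty$, and otherwise $S$ is *feasible*. Rewards to be maximized are covered by a change of sign. A gadget is *plain* if it is bipartite, has no optional nodes, and has all its terminals on one side. The functions of plain gadgets are the valuated gammoids [8].

Hochbaum and Levin [7] solve the matching problem with an arbitrary reward function on each of several disjoint pairs of nodes, by attaching a five-cycle to every pair. They also prove that the problem with triples is NP-hard. Thus some functions on larger groups should have no gadget, and one would like to know which functions have one.

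Without costs this is a finite question. Eppstein and Vazirani [3] observe that the feasible sets of a gadget with $k$ terminals are those of a gadget whose size depends only on $k$. For gammoids, Kratsch and Wahlström [9] give the bound $O(k^3)$. With costs, small equivalent gadgets were found for three terminals [3] and for four [14], in both cases without optional nodes. Eppstein and Vazirani ask whether such weighted mimicking networks exist for any number of terminals [3, Sect. 7]. Fink and Olarte [5] characterize the subclass of valuated strict gammoids. Among related problems, terminal cuts have mimicking networks of bounded size [6], whereas multicommodity flows do not [10].

Here we study the following problem, which we call GADGET COMPLETION ($\mathcal{GC}$). The input is a set $T$ and a *table* that assigns values in $\mathbb Z\cup\{\infty\}$ to some subsets of $T$. The goal is to decide whether there is a gadget $G$ with terminal set $T$ such that $f_G$ agrees with the table. We prove that $\mathcal{GC}$ is undecidable for a fixed size of $T$ (Theorem 8). We also answer the question of [3] in the negative (Theorem 9). In both results the number of terminals is a large absolute constant.

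### 1.1 Motivation

Designing a reduction to weighted matching amounts to solving an instance of $\mathcal{GC}$. Some states of a group must have prescribed costs, some must be forbidden, and states that never arise may be left blank.

In constraint satisfaction, the search for gadgets can often be automated, since the number of auxiliary variables can be bounded in advance [13]. The same is true for cut functions by [6]. For a fixed graph, $\mathcal{GC}$ too reduces to finitely many linear programs, one for each choice of optimal matchings. Our result says that the search over graphs has no computable stopping rule.

#### 1.1.1 Paper outline

In Sect. 2 we show that a table can express any linear constraints on the functions of several gadgets. In Sect. 3 we construct a periodic network. In Sect. 4 we give linear constraints that force a gadget to contain a whole number of periods of this network. The mechanism is that certain paths would be too cheap unless another path crossed them, and each forced crossing creates a new path that is too cheap. In Sect. 5 we use the number of periods to encode Diophantine equations.

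## 2 Encoding linear constraints in a table

**Lemma 1** *If $G$ has a feasible set and all its feasible sets have the same size $r$, then $f_G$ is the function of a plain gadget with at most $|V|+1$ nodes.*

*Proof* The number of exposed optional nodes has the same parity in all matchings that cover the required nodes. Join the optional nodes into a clique of cost zero, with one extra node if this parity is odd, and make them all required. This preserves $f_G$.

Temporarily add $|T|-r+1$ new nodes adjacent to all terminals. Every matching that covers the required nodes extends to one that misses only a single new node, of our choice. No maximum matching misses a terminal, as this would give a feasible set of size $r-2$.

Let $D$ be the set of nodes missed by some maximum matching, $A$ the set of their neighbors outside $D$, and $C$ the rest. By the Gallai–Edmonds theorem [11], every maximum matching is perfect on $C$, is near-perfect on each component of $D$, and matches $A$ into distinct components of $D$. Here $T\subseteq A$, and the new nodes are singleton components of $D$.

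Delete the new nodes and all edges from $A$ to $A\cup C$. Shrink each remaining component of $D$ to a node. To an edge that entered the component at $w$, add the minimum cost of a perfect matching of the component without $w$. If $C$ is nonempty, replace it by one edge whose cost is that of its cheapest perfect matching. The result is plain and has the same function. □

**Lemma 2** *Let $T_1,\dots,T_q$ be disjoint sets and let $B_i\subseteq T_i$. Consider a system of linear inequalities with integer data, whose variables are auxiliary reals and the values $f_i(S)$ for $S\subseteq T_i$ with $|S|=|B_i|$. Put $f_i(B_i)=0$, and $f_i=\infty$ on sets of other sizes. One can compute a table that has a gadget if and only if the system has a solution in which every $f_i$ is the function of a gadget. The number of terminals does not depend on the right-hand side of the system.*

*Proof* We add further parts $T_i$ of two kinds. A *register* has $|T_i|=2$ and $|B_i|=1$. A *slack part* has $T_i=\{1,2,3,4\}$ and $B_i=\{1,2\}$. The table gives the value $0$ to $B=\bigcup B_i$, and the value $\infty$ to every $S$ with $|S\cap T_i|\ne|B_i|$ for some $i$.

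Let $f$ be the function of a gadget with these values, which we may take to be plain. The symmetric difference of optimal matchings for feasible sets $S,S'$ consists of cycles and of paths between terminals. The two ends of each path lie in the same part, since switching along the path gives a feasible set. Hence exchanging $S\cap T_i$ with $S'\cap T_i$ does not increase $f(S)+f(S')$, and by symmetry it preserves this sum. It follows that
$$f(S)=\sum_i f_i(S\cap T_i),\qquad\text{where } f_i(U)=f\big((B\setminus B_i)\cup U\big).$$
Each $f_i$ is the function of a gadget: outside $T_i$, make the terminals of $B$ required and delete the others.

Therefore an entry of the table imposes an equation that sums at most one value from each part. A register carries one real value. Entries of the form $y+y'=0$, with $y'$ a fresh register, give any number of copies of $\pm y$ and force $y$ to be finite. We copy every variable at least once. Then every equation with integer coefficients becomes a single entry on fresh copies.

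In a slack part we prescribe the value $0$ for all pairs except $\{1,4\}$. Switching along one path between the matchings for $\{1,4\}$ and $\{2,3\}$ shows that $f_i(\{1,4\})\ge0$. Every value $s\geq 0$ occurs: join two required nodes to the four terminals at costs $(0,0,0,0)$ and $(s,0,0,s)$. So slack parts turn inequalities into equations.

Conversely, a solution of the system gives a gadget for the table by disjoint union. □

## 3 Constructing a periodic network

### 3.1 Wires, walks and offsets

Consider a digraph with arc costs and four arc sets $F_0,\dots,F_3$. For $j=1,2,3$, take the arcs of $F_j\setminus F_{j-1}$ forward and those of $F_{j-1}\setminus F_j$ backward. Assume that these steps are partitioned into paths, the *wires of level $j$*. Wires of levels 1, 2 and 3 are called *A-lanes*, *rails* and *B-lanes*, respectively.

We write $\Delta$ for the increase of a node function along an arc or a step. A potential $\pi$ *certifies* an arc set $F$ if $\Delta\pi$ is at least the cost on every arc of $F$, and at most the cost on every other arc. Assume that for each $j$ a potential $\pi_j$ certifies both $F_{j-1}$ and $F_j$. Along a step of a wire of level $j$,
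$$\Delta\pi\ge\Delta\pi_j\ \text{ if $\pi$ certifies $F_j$ there},\qquad \Delta\pi\le\Delta\pi_j\ \text{ if $\pi$ certifies $F_{j-1}$ there}.\tag{1}$$

Put $u=\pi_2-\pi_1$, $v=\pi_3-\pi_2$ and $t=u+v$. The *own coordinate* $p$ is $u$ on an A-lane and $v$ on a B-lane. By (1), $p$ is nondecreasing along a lane, and both $u$ and $v$ are nondecreasing along a rail. A lane and a rail traverse a common arc in opposite directions, so $p$ is constant on such an arc.

We use four types of walks. Types 2A and 2B have level 2, and types 1 and 3 have levels 1 and 3.

| Type | Allowed steps and their lengths | Condition on $z$ |
|---|---|---|
| 2A | forward on A-lanes ($\Delta u$); backward on B-lanes ($-\Delta v$) | $\pi_2+z$ certifies $F_2$ |
| 2B | forward on B-lanes ($\Delta v$); backward on A-lanes ($-\Delta u$) | $\pi_2-z$ certifies $F_1$ |
| 3 | forward on rails ($\Delta v$); forward on arcs of A-lanes that lie on no rail ($\Delta t$) | $\pi_3+z$ certifies $F_3$ |
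| 1 | forward on rails ($\Delta u$); forward on arcs of B-lanes that lie on no rail ($\Delta t$) | $\pi_1-z$ certifies $F_0$ |

By (1), a function $z$ satisfying the condition of a type is nondecreasing along the wires of its level. We call $z$ an *offset* if it is constant on each of these wires, with at most one exception $Y$, the *tolled* wire. A *toll step* is a forward step of a walk on an arc of $Y$.

**Lemma 3** *Let $z$ be an offset. Every step of its type, other than a toll step, satisfies*
$$z(\text{start})-z(\text{end})\le\text{length}.\tag{2}$$

*Proof* Consider type 3. On an arc outside $Y$, either $F_2$ and $F_3$ agree or $\Delta z=0$. In both cases $\pi_3+z$ certifies $F_2$ there. If the arc is on no rail, it also certifies $F_1$. Now (2) follows from (1).

For type 2A, the potential $\pi_2+z$ certifies $F_1$ outside $Y$ in the same way, which handles A-lanes. It certifies $F_2$ everywhere, which handles B-lanes. The other two types are symmetric. □

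### 3.2 Blocks and events

Let $K\ge2$ be a constant to be chosen. For each *stream*, A or B, and each integer *time*, we have $K$ *blocks*. The time of block $b$ is $\tau_b$. Blocks are ordered by time, then stream, then index, and $b-1$ denotes the previous block of the same stream. Blocks that differ only by a multiple of 20 in time form a *class*.

Each block $b$ is assigned a lane $L_b$ and a rail $H_b$, depending only on its class.

- Each stream has ten groups of $K$ lanes. Its blocks of time $\tau$ are assigned bijectively to group $\tau\bmod 10$.
- There are two groups of $K$ rails. The A-blocks of time $\tau$ are assigned bijectively to group $\tau\bmod2$, and the B-blocks to the other group.

In addition, each class has its own *helper* rail.

Let $b^-$ be the block preceding $b$ on $L_b$, so that $\tau_{b^-}=\tau_b-10$. Let $h(b)$ be the block preceding $b-1$ on $H_{b-1}$. Then $h$ is a bijection that exchanges the streams, and $\tau_b-\tau_{h(b)}\in\{1,2\}$. When $b$ is understood we write
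$$h=h(b),\qquad g=h(b^-).$$

Block $b$ has three *events*. An event is an arc shared by two wires, which traverse it in opposite directions. We give its ends *standard* values of $(u,v)$, listing the own coordinate of $L_b$ first.

| Event | Wires | Standard position |
|---|---|---|
| $x_b$ | $L_b$ and $H_b$ | both ends at $(\tau_b,\tau_b)$ |
| $y_b$ | $L_b$ and the helper of $b$ | the lane goes from $(\tau_b+1,\tau_b)$ to $(\tau_b+1,\tau_b-9)$ |
| $r_b$ | $L_b$ and $L_h$ | both ends at $(\tau_b+2,\tau_h-7)$ |

A lane visits its events in order of its own coordinate, and a rail visits its events in order of time. Consecutive events of a wire are joined by a *private* arc.

Thus $L_b$ visits $r_{b^-},\,r_{h^{-1}(b)},\,x_b,\,y_b,\,r_b$, where $p-\tau_b$ equals $-8,-7,0,1,2$. The corresponding values of $t-2\tau_b$ are: $-26$ or $-27$; $-4$ or $-3$; $0$; $1$ dropping to $-8$; and $-6$ or $-7$. So $\Delta p$ and $\Delta t$ are positive integers on private arcs of lanes. On private arcs of rails, $\Delta u$ and $\Delta v$ are positive integers.

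Direct each arc along its wire of lowest level. A private arc of level $i$ belongs to $F_j$ when $j\ge i$. An event of levels $i<i'$ belongs to $F_j$ when $i\le j<i'$. These sets have exactly the wires described.

The *wire graph* has the wires as nodes and the classes of events as edges. It is connected, since $L_{b-1},H_{b-1},L_h,L_b$ is a walk in it. The next proof is a switching argument in the manner of Erdős and Sachs [4].

**Lemma 4** *For some $K$, the bijections can be chosen so that the wire graph has girth greater than $10^4$.*

*Proof* Let $J$ be the graph that joins the class of each block $b$ to $L_b$, to $H_b$, and to the class of $b-1$. Its degrees are at most 20. Choose the bijections to maximize its girth $\gamma$, and then to minimize the number of cycles of length $\gamma$.

Suppose that $\gamma\le 10^5$ and $K$ is large. Then a shortest cycle contains an edge $bw$ of one of the bijections, and that bijection has an edge $b'w'$ at distance more than $\gamma$ from it. Replace these edges by $bw'$ and $b'w$. A new cycle either contains an old path between $\{b,w\}$ and $\{b',w'\}$, or has length at least $2\gamma$. This contradicts our choice, so $\gamma>10^5$.

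Map $x_b$ to the path $L_b,b,H_b$ of $J$, and $r_b$ to the path $L_b,b,b-1,H_h,h,L_h$. A cycle of length $m$ in the wire graph becomes a closed walk of length at most $5m$. This walk uses some edge exactly once: the edge from $b$ to $b-1$ if the cycle contains some $r_b$, and any of its edges otherwise. Hence $5m\ge\gamma$. □

Fix such a choice. For each type we define a finite digraph $\Gamma$. Start with the classes of events as nodes, and merge all those that lie on a common wire of the type's level. Each wire of another level contributes a directed cycle. Its arcs are the classes of its private arcs, with the direction and length prescribed by the type. The digraph $\Gamma$ is strongly connected, and we write $\operatorname{dist}$ for its distances.

A *route* in $\Gamma$ follows at most three wires, each for less than a full turn, and changes wire only at an event shared by the two.

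**Lemma 5** *With standard lengths, a route is the unique shortest path between its ends.*

*Proof* Each wire gives a cycle of length at most 58, and all arc lengths are positive integers. So a route, and any path that is no longer, has at most 174 arcs. By Lemma 4, the wires that the two paths meet induce a tree in the wire graph. The cycles that they use therefore form a tree of directed cycles in $\Gamma$. Such a digraph has only one simple directed path between two given nodes. □

Each block $b$ has two *forcing routes*, and each of them has a *middle wire*.

- The route $\Pi_b$ has type 2A or 2B, according to the stream of $b$. It starts at $H_g$, follows $L_g$ backward from $x_g$ to $r_{b^-}$, follows $L_b$ to $r_b$, and follows $L_h$ backward to $x_{h^-}$ on $H_{h^-}$. Its middle wire is $H_b$, reached after standard length 15.
- The route $\Pi'_b$ has the level of $L_b$. It starts at $L_{h(h^-)}$, follows $L_h$ from $r_{h^-}$ through $r_b$ to $x_h$, and follows $H_h$ to $x_{b-1}$ on $L_{b-1}$. Its middle wire is $L_b$.

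We shall multiply the standard values of $u$ by $\alpha_A$ and those of $v$ by $\alpha_B$, where $\alpha_A\le\alpha_B\le(1+c)\alpha_A$. The resulting positions and lengths are called *nominal*, and from now on $\operatorname{dist}$ refers to them. Here $c>0$ is a sufficiently small rational constant. In particular, private arcs keep positive lengths, Lemma 5 remains true, and every distance is a linear function of $(\alpha_A,\alpha_B)$ in this range.

## 4 Forcing a whole number of periods

For $N\ge10$, consider the events of the blocks with $0\le\tau_b<20N$. Subdivide at its midpoint every private arc that joins one of these events to an event outside this set. The new nodes are the *terminals*, and the part of the network that they cut off is the *core*. The *frame* is the rest of the network within 200 time units of the core, including the terminals. It has an initial part and a final part. By periodicity, neither the frame nor the terminal set $T_0$ depends on $N$.

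The core gives a plain gadget by the usual reduction of flow to matching. Take a required node for each arc, one copy of each terminal, and as many required copies of every other node as its outdegree. Join the node of an arc to the copies of its tail at cost zero, and to the copies of its head at the cost of the arc.

The arcs matched to their heads form a 0–1 flow, and every 0–1 flow that is conserved outside $T_0$ arises in this way. The net inflow at a terminal equals, up to a constant, the indicator that it is covered. Let $S_j$ be the set of terminals covered by $F_j$. All feasible sets have the same size $r$. If $\pi$ certifies $F_j$ on the core, then $S_j$ minimizes $f(S)-\sum_{w\in S}\pi(w)$ for the function $f$ of this gadget.

We use the following finite list of offsets.

- For each type and each two distinct wires $X,Z$ of its level, an offset without a tolled wire such that $z(X)-z(Z)\ge\operatorname{dist}(X,Z)-\eta$.
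- For each forcing route from $X$ to $Z$ with middle wire $Y$, an offset with tolled wire $Y$ such that $z(Z)=0$, $z(X)=\operatorname{dist}(X,Z)$, and $z\ge\operatorname{dist}(Y,Z)$ on $Y$.

We now define a finite linear system $\Sigma$. Its variables are $\alpha_A,\alpha_B,\ell_A,\ell_B,\eta$, the costs of the frame arcs, the values on the frame of $\pi_1,\pi_2,\pi_3$ and of the listed offsets, and a value $f(S)$ for each $r$-subset of $T_0$. Its constraints are as follows.

- **(C1)** $\alpha_A\le\alpha_B\le(1+c)\alpha_A$, $\ \eta\le c\alpha_A$, $\ \ell_A\ge200\alpha_A$ and $\ell_B\ge200\alpha_B$.
- **(C2)** On the frame, $\pi_j$ certifies $F_{j-1}$ and $F_j$, and the listed offsets have their required properties. An offset that is constant on a wire has the same value in both parts of the frame.
- **(C3)** On the frame, $u$ and $v$ are within $\eta$ of their nominal values. In the final part, time is counted from $20N$, and $(\ell_A,\ell_B)$ is added to the nominal position.
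- **(C4)** In the initial part, let $\xi_b$ and $\rho_b$ be the values of $p(x_b)$ and $t(r_b)$ minus their nominal values. Then $\xi_b\le\xi_{b-1}-1$ and $\xi_b+\xi_{h^-}\le\rho_b$ whenever these terms are defined.
- **(C5)** For each potential $\pi$ that is required in (C2) to certify $F_j$, the set $S_j$ minimizes $f(S)-\sum_{w\in S}\pi(w)$. This includes the potentials given by the offsets.

By (C3) and (C4), $\eta>0$. A solution is *realizable* if $f$, extended by $\infty$, is the function of a gadget. Adding a constant to $f$ preserves both the constraints and realizability.

**Proposition 6** *For each $N\ge10$ there is a computable integer $\eta_N=2^{O(N)}$ with the following property. Any $\alpha_A,\alpha_B$ and $\eta\ge\eta_N$ that satisfy (C1) with $\ell_A=20N\alpha_A$ and $\ell_B=20N\alpha_B$ extend to a realizable solution of $\Sigma$.*

*Proof* Number in order the blocks within 300 time units of the core. If $b$ is the $i$-th, put $\rho_b=-16^i$ and $\xi_b=-4\cdot16^i$. Starting from the nominal positions, shift the own coordinate of $L_b$ by $\xi_b$ at $x_b$, and by $\rho_b$ at $y_b$ and $r_b$. Let $\delta$ be the largest absolute shift, and let $\eta_N$ be a sufficiently large constant multiple of $\delta$. Then (C3) and (C4) hold.

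Put $\pi_1=-u$, $\pi_2=0$ and $\pi_3=v$. Give each arc the cost $\Delta\pi_j$, where $j$ is its lowest level. Then $\pi_j$ certifies $F_{j-1}$ and $F_j$. On private arcs this follows from the positivity of the lengths. On $x_b$ and $r_b$ all differences vanish. On $y_b$, the own coordinate is constant and the other coordinate drops along the lane, as required. At terminals we interpolate all functions linearly.

Our offsets will be constant on the private arcs of their own level. They will also be constant on each event, except that they may increase along the tolled wire. Such a function is an offset as soon as (2) holds on the remaining private arcs.

For an offset without a tolled wire, take $(1-4\delta/\alpha_A)\operatorname{dist}(\cdot,Z)$. This satisfies (2), because each nominal length is at least $\alpha_A/2$ and has changed by at most $2\delta$.

Now consider a forcing route from $X$ through $Y$ to $Z$. By Lemma 5, it stays shortest when all other arcs of $\Gamma$ are shortened by $\theta\alpha_A$, for a small constant $\theta>0$ independent of $c$. Let $z_0$ be the distance to $Z$ after this change. For the nominal lengths, $z_0$ satisfies (2) with equality on the route, and with slack at least $\theta\alpha_A$ elsewhere. We shall change $z_0$ by $O(\delta)$, so only the arcs of the route need checking.

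The route has one copy in each period. The wires of its level divide a copy into *legs*. The shifts change the lengths of the successive legs by
$$\begin{aligned}
\Pi_b:&\quad \xi_g+\xi_b-\rho_{b^-},\qquad \rho_b-\xi_b,\qquad -\rho_{h^-},\qquad \rho_{h^-}-\xi_{h^-};\\
\Pi'_b:&\quad \rho_b-\rho_{h^-},\qquad \xi_h+\xi_{b-1}-\rho_b .
\end{aligned}$$
The first leg ends at $Y$. Put $s=|\xi_b|$ for $\Pi_b$ and $s=|\rho_b|$ for $\Pi'_b$. The first change is at least $-2s$, the second is at least $s/2$, and the others are positive.

Along $Y$, let $z-z_0$ start at $0$ and rise to $2s$ on the event where this copy meets $Y$. Before that event it is at most $s/8$. The route traverses the event against the direction of $Y$. Hence its first leg ends where $z=z_0+2s$, and its second leg starts where $z\le z_0+s/8$. So (2) holds for each leg as a whole.

Finally, adjust $z$ at the inner events of each leg, working backward, so that all arcs but the first satisfy (2) with equality. The first then satisfies (2) as well. Each inner event lies in only one leg of one copy, so these adjustments do not conflict.

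Thus (C2) holds, and the gadget of the core satisfies (C5). Add all missing edges between its two sides at a large cost. This makes every $r$-set feasible and preserves (C5). □

**Proposition 7** *For every realizable solution of $\Sigma$ there is an integer $N\ge10$ such that*
$$|\ell_A-20N\alpha_A|\le6\eta\qquad\text{and}\qquad|\ell_B-20N\alpha_B|\le6\eta .$$
*Moreover, every gadget for $f$ has at least $N-2|T_0|-1$ nodes.*

*Proof* We insert the gadget into the frame, and then find counterparts of the events $x_b$ and $r_b$ one block at a time.

**Inserting the gadget.** By Lemma 1 we may take the gadget to be plain. Attach to each terminal a path of two edges of cost zero. Let its far end become the terminal, and make its other two nodes required. This preserves $f$. Direct all edges toward the side of the terminals.

Let $F_j$ be an optimal matching for $S_j$. Alternating cycles between optimal matchings have cost zero, so we can choose the matchings in turn so that each $F_{j-1}\triangle F_j$ has no cycle.

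Take $\pi$ and $j$ as in (C5). The matching $F_j$ is optimal when $\pi(w)$ is subtracted from the cost of the edge at each terminal $w$. This bipartite matching problem needs no constraints at the terminals, as they are pendant. By linear programming duality, $\pi$ extends from the terminals to a potential on the gadget that certifies every optimal matching. We extend all the potentials in this way, and glue the gadget to the frame.

The paths of $F_{j-1}\triangle F_j$ lead from the terminals where wires of level $j$ enter the core to those where they leave it. The listed offsets of that level are nondecreasing along these paths. For distinct wires $X,Z$, some listed offset has $z(X)>z(Z)$, so each path joins two terminals of the same wire.

Along a wire, entries and exits alternate, and their coordinate ($p$ for a lane, $u$ for a rail) strictly increases, by (C1) and (C3). This coordinate cannot decrease along a path. Hence each entry is joined to the next exit.

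So every wire has a counterpart in the glued network, to which we give the same name. It visits the same frame arcs in the same order. By monotonicity the listed offsets keep their properties. Lemma 3 now gives two rules.

- **(D)** A walk from a node of $X$ to a node of $Z$, where $X,Z$ are wires of its level, has length at least $\operatorname{dist}(X,Z)-\eta$.
- **(T)** Suppose that a walk has the type and the end wires $X,Z$ of a forcing route with middle wire $Y$, and is shorter than $\operatorname{dist}(X,Z)$. Then it has a toll step on $Y$, and its part after the last toll step has length at least $\operatorname{dist}(Y,Z)$.

**The induction.** Let $\tau^*=\min(\ell_A/\alpha_A,\ell_B/\alpha_B)$. For each block $b$ of time at most $\tau^*+100$, we find an arc $X_b$ of both $L_b$ and $H_b$, and a node $R_b$ of both $L_b$ and $L_h$. Put $P_b=p(X_b)$ and $T_b=t(R_b)$. Let $\xi_b$ and $\rho_b$ be these values minus the nominal values of $p(x_b)$ and $t(r_b)$. We maintain the following.

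- **(I1)** The lane $L_b$ visits $R_{b^-},X_b,R_b$ in this order, and $L_h$ visits $R_{h^-},R_b,X_h$ in this order.
- **(I2)** $\xi_b<\xi_{b-1}$ and $\xi_b+\xi_{h^-}\le\rho_b$. If $\tau_b\ge0$, then also $\rho_b\le\xi_h+\xi_{b-1}$.
- **(I3)** $|\xi_b|\le4\eta$ and $|\rho_b|\le8\eta$.

For blocks of negative time in the frame, take $X_b=x_b$ and let $R_b$ be an end of $r_b$. Because the coordinates are monotone, the walks below meet only the gadget and frame events within 150 time units of the core. So all potentials are defined on them.

We write $a\approx m$ for $|a-m\alpha_A|<\alpha_A/10$. Each such estimate concerns a bounded standard length, changed by $O(c\alpha_A)$ through scaling and deviations. The distances quoted are standard lengths of routes, by Lemma 5.

For a block $b$ already treated, let $\hat X_b$ be the first arc of $L_b$ after $R_{b^-}$ that lies on a rail. Put $\hat P_b=p(\hat X_b)$, so that $\hat P_b\le P_b$.

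*Claim 1. The arc $\hat X_b$ lies on $H_b$, and $P_b-\hat P_b=O(\eta)$.*

Let $W$ be its rail. Walk from $X_g$ backward along $L_g$ to $R_{b^-}$, and then along $L_b$ to $X_b$. This walk passes $W$ and has length $P_g+P_b-T_{b^-}\approx15$. Standard lengths are integers, so (D) and Lemma 5 put $W$ on the first leg of $\Pi_b$. Thus $W$ is $H_g$ or $H_b$.

The walk along $L_b$ from $X_{b^-}$ to $\hat X_b$ has length at most $P_b-P_{b^-}\approx10$. The distance from $H_{b^-}$ to $H_g$ is $2+13$, along $L_b$ to $r_{b^-}$ and then backward around $L_g$. So $W=H_b$. Applying (D) to the first walk, stopped at $\hat X_b$, gives the bound on $\hat P_b$.

*Claim 2. If $a,e$ are treated blocks and $e$ immediately follows $a$ on their rail, then $\hat X_a$ precedes $\hat X_e$ on that rail.*

Suppose not. Walk from $R_{e^-}$ along $L_e$ until it enters $\hat X_e$. This is the node where the rail leaves $\hat X_e$. Continue along the rail to the end of $\hat X_a$. This is a walk of the level of $L_a$, from $L_{h(e^-)}$ to $L_a$, and its length is $\hat P_a+\hat P_e-T_{e^-}$. The route between these lanes goes from $r_{e^-}$ to $x_e$ and then around the rail to $x_a$. Its length exceeds that of our walk by $\approx20$, contradicting (D).

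**Finding $R_b$.** Let $b$ be the next block. By symmetry assume that it is a B-block. Walk from $R_{h^-}$ along $L_h$ until it enters $\hat X_h$, and then along $H_h$ to $\hat X_{b-1}$. By the two claims this is a walk of type 3. Its length $\hat P_h+\hat P_{b-1}-T_{h^-}$, minus the length of $\Pi'_b$, is at most
$$\xi_h+\xi_{b-1}-\rho_{h^-}\le(\xi_h-\xi_{h^-})+(\xi_{b-1}-\xi_{h(h^-)^-})<0.$$
By (T) it has a toll step on $L_b$. Let $R_b$ be the end of the last one. By (T) and (D), the part of the walk after $R_b$ has length between $\lambda$ and $\lambda+\eta$, where
$$\lambda=\operatorname{dist}(L_b,L_{b-1})\approx\tau_{b-1}-\tau_b+5.$$

Suppose that this toll step is on the rail part of the walk. The remaining length is then $\hat P_{b-1}-v(R_b)$, so $v(R_b)-P_{b^-}\approx5$. Thus $L_b$ contains a walk of type 2B and of length $\approx5$ from $H_{b^-}$ to $H_h$. Their distance is $12+13$, along $L_b$ to $r_b$ and then backward around $L_h$. This contradicts (D).

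So $R_b$ lies on $L_h$, between $R_{h^-}$ and $X_h$, and the remaining length is $\hat P_h+\hat P_{b-1}-T_b$. Therefore $|\rho_b|=O(\eta)$ and
$$\rho_b\le\xi_h+\xi_{b-1}.\tag{3}$$

Moreover, $R_b$ comes after $R_{b^-}$ on $L_b$. Otherwise, walk backward from $X_h$ to $R_b$, forward to $R_{b^-}$, and backward along $L_g$ to $X_{g^-}$. This walk of type 2B has length $P_h-T_b+T_{b^-}-P_{g^-}\approx0$. The route along the same three lanes has length $7+10+3$, contradicting (D).

**Finding $X_b$.** Walk backward from $X_g$ to $R_{b^-}$, forward along $L_b$ to $R_b$, and backward along $L_h$ to $X_{h^-}$. The length is $P_g-T_{b^-}+T_b-P_{h^-}$. By (3) and (I2), this length minus that of $\Pi_b$ is
$$\xi_g-\rho_{b^-}+\rho_b-\xi_{h^-}\le(\xi_g-\xi_{g^-})+(\xi_h-\xi_{h^-})+(\xi_{b-1}-\xi_{b^-})<0.$$
By (T), the lane $L_b$ has an arc of $H_b$ between $R_{b^-}$ and $R_b$. Let $X_b$ be the last one. The remaining length $T_b-P_b-P_{h^-}$ is at least its nominal value, so $\xi_b+\xi_{h^-}\le\rho_b$.

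For any block $e$ put $G_e=\xi_{e^-}-\xi_e$. Together with (3) we get
$$\xi_{b-1}-\xi_b\ge G_{h(b)}>0.\tag{4}$$
This establishes (I1) and (I2).

**Bounding the deviations.** Rule (D), applied along $L_e$ from $X_{e^-}$ to $X_e$, gives $G_e\le\eta$ for every treated block $e$, including $b$.

If $\tau_e\ge10$, sum (4) over the blocks of its stream after $e^-$ and up to $e$. Their images under $h$ include all $K$ blocks of the other stream at time $\tau_e-5$. So $G_e$ is at least the sum of $G$ over those $K$ blocks. Applying this twice gives $G_e\ge KG_{e^-}\ge2G_{e^-}$ when $\tau_e\ge20$.

Hence the sum of $G_e$ over the blocks of $L_b$ from time $0$ up to $b$ is at most $3\eta$. It follows that $-4\eta\le\xi_b\le\eta$, and then $|\rho_b|\le8\eta$ by (I2). This completes the induction.

**Meeting the final part of the frame.** By symmetry assume that $\tau^*=\ell_A/\alpha_A$. Let $x^*$ be the event $x$ of an A-block at the first time of the final part. Both of its coordinates are within $\eta$ of $(\ell_A,\ell_B)$.

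For some block $b$ of the same class, of time $20N$ say, $x^*$ lies on $L_b$ between the arcs $X$ found for the times $20N-10$ and $20N+10$. These two arcs lie on $H_{b^-}$, whereas $x^*$ lies on $H_b$. The distance between these rails is $10\alpha_A$ in each direction. By (D) and (I3), $u(x^*)$ is within $5\eta$ of $20N\alpha_A$. This proves the bound on $\ell_A$, and $N\ge10$ follows from (C1).

By Claim 2, the arcs $\hat X$ on $H_b$ occur in order of time. Comparing values of $u$ places $x^*$ between those of times $20N-2$ and $20N+2$. So it is also between those of times $20N-3$ and $20N+3$, which belong to B-blocks. Comparing values of $v$ gives $|\ell_B/\alpha_B-20N|<4$. The argument of the previous paragraph now applies to a B-block, and must give the same $N$.

Finally, on a fixed lane, the arcs $X_b$ with $50\le\tau_b\le20N-50$ lie outside the frame. There are at least $N$ of them, and they have distinct values of $p$. We added at most $2|T_0|+1$ nodes to the gadget, so the size bound follows. □

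## 5 Applying the construction to $\mathcal{GC}$

Let $\mathrm{Mul}(\mu,s,a,a',\eta)$ denote a fresh copy of $\Sigma$, with its own function $f$, in which
$$\alpha_A=\mu,\qquad\alpha_B=\mu+a,\qquad\ell_A=20(s+10\mu),\qquad\ell_B=\ell_A+20(a'+10a).$$
By Proposition 7, a realizable solution has an integer $n=N-10\ge0$ such that
$$|s-n\mu|\le\eta\qquad\text{and}\qquad|a'-na|\le\eta.\tag{5}$$
Since $0<\eta\le c\mu$, this integer is determined by $s$ and $\mu$. Conversely, by Proposition 6, the values $s=n\mu$ and $a'=na$ extend to a realizable solution whenever $0\le a\le c\mu$ and $\eta_{n+10}\le\eta\le c\mu$. This yields our main result.

**Theorem 8** *There is a constant $k$ such that $\mathcal{GC}$ is undecidable for tables on $k$ terminals. The same holds if the gadget is required to be plain. No computable function of such a table bounds the size of a smallest gadget for it, when one exists.*

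*Proof* Let $\mathcal E$ be an undecidable, recursively enumerable set of nonnegative integers. By the Davis–Putnam–Robinson–Matiyasevich theorem [1, 12], there is a fixed system of equations in nonnegative integers $n_1,\dots,n_q$ that has a solution with $n_1=m$ exactly when $m\in\mathcal E$. By adding variables, we may assume that each equation has the form $n_i=1$, $n_i+n_j=n_l$ or $n_in_j=n_l$.

Introduce real variables $\mu,\eta,U$, and $s_i,a_i,e_i$ for each $i$. Impose the following constraints.

1. For each $i$: $\mathrm{Mul}(\mu,s_i,U,a_i,\eta)$, $\mathrm{Mul}(\mu,s_i,\eta,e_i,\eta)$ and $U\ge10(e_i+2\eta)$.
2. For an equation $n_i=1$: $a_i=U$.
3. For an equation $n_i+n_j=n_l$: $a_i+a_j=a_l$.
4. For an equation $n_in_j=n_l$: $\mathrm{Mul}(\mu,s_i,a_j,a_l,\eta)$.
5. For the input $m$: $\mathrm{Mul}(\mu,s_1,3\omega,3m\omega,\omega)$, where $\omega=\eta_{m+10}$.

Suppose that this system has a solution in which all the functions are realizable. Let $n_i$ be the integer determined by $s_i$ and $\mu$. By (5), the first constraints give
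$$|a_i-n_iU|\le\eta\qquad\text{and}\qquad U\ge10(n_i+1)\eta>0.$$
Constraints 2 and 3 then give $|n_i-1|\,U\le\eta$ and $|n_i+n_j-n_l|\,U\le3\eta$. Constraint 4 gives $|n_in_j-n_l|\,U\le(n_i+2)\eta$. All three bounds are less than $U$, so the integers $n_i$ satisfy the equations. Constraint 5 gives $n_1=m$. Hence $m\in\mathcal E$.

Conversely, suppose that the equations have a solution with $n_1=m$. Choose $\eta$, then $U$, then $\mu$ sufficiently large. Put $s_i=n_i\mu$, $a_i=n_iU$ and $e_i=n_i\eta$. By Proposition 6, every copy of $\Sigma$ has a realizable solution with these values.

The system is linear and rational, and only its right-hand side depends on $m$. Normalize each function by $f(S_0)=0$ and clear denominators. Lemma 2 turns the system into a table on a fixed number of terminals, which has a gadget exactly when $m\in\mathcal E$. By Lemma 1, this table has a gadget if and only if it has a plain one.

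A computable bound on the size would reduce $\mathcal{GC}$ to finitely many linear programs, so there is no such bound. □

The construction also applies to tables with no blank entries.

**Theorem 9** *There is a constant $k_0$ such that for every $N\ge10$ some plain gadget $G$ with $k_0$ terminals and integer costs of $O(N)$ bits has the following property. Every gadget whose function equals $f_G$ up to an additive constant has at least $N-2k_0-1$ nodes.*

*Proof* Let $k_0=|T_0|$. Apply Proposition 6 with $\eta=\eta_N$ and $\alpha_A=\alpha_B=\lceil\eta_N/c\rceil$. The costs of the core are half-integers. They and all potentials have absolute value $2^{O(N)}$, so the added edges can also be given costs $2^{O(N)}$. Double all values, and apply Proposition 7. □

*Remark 10* The blank entries in Theorem 8 hide the lengths $\ell_A$ and $\ell_B$. Our proof does not determine whether the existence of a gadget is decidable when every entry is specified. We have not tried to make $k$ or $k_0$ small. The exchange arguments in Lemma 2 are instances of the exchange axiom for valuated matroids [2].
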